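# How large is the domain of starting points of Steffensen's method for convex Hammerstein systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of all starting points from which Steffensen's method converges for a solvable system $x=g+Ah(x)$ of $m$ equations. Here $A$ is a discretised Green function, and the components of $h$ are convex and superlinear but need not be differentiable. For fixed $m$, the fraction of the cube $[-R,R]^m$ filled by this set tends to $2^{-m}$ as $R\to\infty$. If $m\ge2$ and each component of $h$ is $\delta t^2$ plus a Lipschitz function, the volume filled is
$$R^m+\big(\delta^{-1}\operatorname{tr}A^{-1}+o(1)\big)R^{m-1}\log R .$$
Neither term changes when the increment of the divided difference is multiplied by a positive parameter. For $h(t)=\delta t^2+\mu|t|$, with $\delta>0$, $\mu\ge0$ and $g\ge0$, we also give explicit conditions for convergence from a whole translated orthant. For two test systems, we deduce that the fraction tends to one when $R$ is fixed and $m\to\infty$.

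*Keywords:* Nonlinear system of equations; Steffensen's method; Domain of starting points; Hammerstein equation; M-matrix

## 1. Introduction

Let $F:\mathbb R^m\to\mathbb R^m$. Newton's method for $F(x)=0$ requires the derivative of $F$, which may be costly or may not exist. Replacing it by a divided difference of first order leads to Steffensen's method,
$$
\begin{cases}
x^{(0)}\in\mathbb R^m,\\
x^{(n+1)}=x^{(n)}-\big[x^{(n)},\,x^{(n)}+\gamma F(x^{(n)});F\big]^{-1}F(x^{(n)}),\quad n\ge0.
\end{cases}\tag{1}
$$
The usual choice is $\gamma=1$, and we allow any fixed $\gamma>0$.

The known weakness of (1) is the choice of $x^{(0)}$. Ezquerro and Hernández-Verón [9] enlarge the set of starting points for which convergence can be guaranteed. They test their theorem on two discretised Hammerstein equations, one of them nondifferentiable. Other semilocal criteria and modifications of the method are given in [3,6,10,14], and monotone convergence from specially ordered starting points is classical [1,11,13]. All these convergence results are sufficient conditions. The actual basins of attraction have been examined for particular equations in one or two variables, largely by computation [7,8,14].

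It is then natural to ask how large the true domain of starting points is for the systems of [9]. We denote by $\mathcal B$ the set of all $x^{(0)}$ for which (1) is well defined and converges to a solution. We know of no earlier determination of its size for coupled systems in arbitrary dimension.

Our first aim is to answer this question asymptotically, for solvable systems with a fixed number of nodes.

- For convex superlinear nonlinearities, $\mathcal B$ has density exactly $2^{-m}$ (Theorem 3).
- For convex nonlinearities of the form $\delta t^2$ plus a Lipschitz function, and $m\ge2$, we locate the boundary of $\mathcal B$. At distance of order $R$ from the origin, and away from the edges of the negative orthant, it lies at height about $\delta^{-1}(A^{-1})_{jj}\log R$ above the $j$th face (Theorem 7). This gives the second term of the volume (Theorem 8).

The first term is the one suggested by $m$ uncoupled scalar equations. The second is caused by the coupling. Neither depends on $\gamma$.

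Our second aim is to exhibit explicitly a large part of $\mathcal B$, for $\gamma=1$ (Theorem 9). For the two examples of [9], where the semilocal theorem covers only a bounded set, we prove convergence from every vector whose components are at most $2.25$ and $2.7$, respectively. We then show that, for these examples, the limits $R\to\infty$ and $m\to\infty$ do not commute (Theorem 11).

Throughout the paper we use the max-norm, and inequalities and powers of vectors are componentwise. We write $\mathbf 1=(1,\dots,1)^T$, $Q_R=[-R,R]^m$ and $P(x)=\max_jx_j$. The set $\mathcal B$ is a Borel set, and vol denotes Lebesgue measure.

## 2. Hammerstein systems and their divided differences

Consider the integral equation
$$\varphi(s)=\phi(s)+\int_0^1G(s,t)H(t,\varphi(t))\,dt,\qquad G(s,t)=\min\{s,t\}-st .$$
A quadrature formula with nodes $0<t_1<\dots<t_m<1$ and weights $w_j>0$ turns it into
$$F(x)\equiv x-g-Ah(x)=0,\qquad a_{ij}=w_jG(t_i,t_j),\qquad h(x)=(h_j(x_j))_{j=1}^m.\tag{2}$$

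The function $\sum_jw_jG(\cdot,t_j)f_j$ is piecewise linear and vanishes at $t_0=0$ and $t_{m+1}=1$. Its slope jumps by $-w_jf_j$ at $t_j$. Hence $M=A^{-1}$ is given by
$$(Mv)_j=\frac1{w_j}\left(\frac{v_j-v_{j-1}}{t_j-t_{j-1}}-\frac{v_{j+1}-v_j}{t_{j+1}-t_j}\right),\qquad v_0=v_{m+1}=0.\tag{3}$$

We use the following fact [4, Chapter 6]. An irreducible matrix $Z$ with nonpositive off-diagonal entries is a nonsingular M-matrix if and only if $Zv\ge0$ and $Zv\neq0$ for some $v>0$. In that case, all the entries of $Z^{-1}$ are positive.

Since $M\mathbf 1\ge0$ and $M\mathbf 1\ne0$, the matrix of (2) satisfies the first of the following conditions. Sections 3–5 use no other property of $A$.

- **(H₁)** $M=A^{-1}$ is an irreducible nonsingular M-matrix, and $w_ia_{ij}=w_ja_{ji}$ for some $w_1,\dots,w_m>0$.
- **(H₂)** Each $h_j:\mathbb R\to\mathbb R$ is convex, and $h_j(t)/|t|\to+\infty$ as $|t|\to\infty$.
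- **(H₃)** System (2) has a solution.

We put $c_{jk}=-M_{jk}\ge0$ for $j\ne k$.

Let $h_j[s,t]=(h_j(s)-h_j(t))/(s-t)$, and let $h_j[s,s]$ be the right derivative at $s$. By convexity, $h_j[s,t]$ is nondecreasing in both arguments. The componentwise divided difference used in [9] is then
$$[x,y;F]=I-AD,\qquad D=\operatorname{diag}(D_j),\qquad D_j=h_j[x_j,y_j].$$

When we study one step of (1) from $x$, we write $y=x+\gamma F(x)$, denote the next iterate by $x^+$ and put $s=x^+-x$. If $F(x)=0$, we take $x^+=x$. We also define the vector of secant lines and the defect,
$$\ell(v)=h(x)+D(v-x),\qquad p(x)=h(x)-M(x-g)=-MF(x).$$

## 3. Density of the domain of starting points

We begin with three identities, which follow on multiplying $(I-AD)s=-F(x)$ by $M$.

**Lemma 1.** *If $M-D$ is invertible, then the step is well defined and*
$$(M-D)s=p(x),\qquad M(x^+-g)=\ell(x^+),\qquad p(x^+)=h(x^+)-\ell(x^+).$$

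In particular, if $y<x\le x^+$, convexity gives $p(x^+)\ge0$. Part (i) of the next lemma is a monotonicity argument of the classical kind [11,13].

**Lemma 2.** *Suppose* (H₁) *and* (H₂). *There is a constant $r'$ such that the following statements hold whenever $p(x^{(0)})\ge0$.*

*(i) If $x^{(0)}\le x^*$ for some solution $x^*$, then $x^{(0)}\in\mathcal B$.*

*(ii) If $P(x^{(0)})\ge r'$, then (1) is well defined and $\|x^{(n)}\|\to\infty$.*

**Proof.** (i) Let $x\le x^*$, $p(x)\ge0$ and $p(x)\ne0$. Then $F(x)=-Ap(x)<0$, so that $y<x$. With $D^*=\operatorname{diag}(h_j[x_j,x_j^*])$, we have
$$(M-D^*)(x^*-x)=p(x).$$
If $x_j=x_j^*$, the $j$th row forces $x_k=x_k^*$ whenever $c_{jk}>0$. By irreducibility this would give $x=x^*$, which is false. Thus $x<x^*$.

Since $D\le D^*$, it follows that $(M-D)(x^*-x)\ge p(x)$. Therefore $M-D$ is a nonsingular M-matrix, $0\le s\le x^*-x$ and $p(x^+)\ge0$. By induction, the iterates are nondecreasing and bounded, so they converge. The matrices $D$ stay bounded, and hence $p(x^{(n)})=(M-D)s\to0$. The limit is therefore a solution.

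(ii) Let $a=\min a_{ij}>0$ and $\eta(x)=\max_jh_j(x_j)$. The functions $h_j$ are bounded below, and $\eta(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Consequently, for $\|x\|\ge r'$ with $r'$ large and for every $i$,
$$y_i\le-\tfrac12\gamma a\,\eta(x)<x_i,\qquad h_i(y_i)>\eta(x)\ge h_i(x_i).$$
So $F(x)<0$ and $D_i<0$ for every $i$, and $M-D$ is a nonsingular M-matrix. If also $p(x)\ge0$, then $s\ge0$ and $p(x^+)\ge0$.

By induction, the iterates are nondecreasing and $P(x^{(n)})\ge r'$. If they were bounded, they would converge, as in (i), to a solution of norm at least $r'$. There is no such solution. □

**Theorem 3.** *Suppose* (H₁)–(H₃). *Then, for every $\gamma>0$,*
$$\lim_{R\to\infty}\frac{\operatorname{vol}(\mathcal B\cap Q_R)}{\operatorname{vol}(Q_R)}=2^{-m}.$$

**Proof.** Fix $\varepsilon\in(0,1)$ and consider the points with $\varepsilon R\le|x_j|\le R$ for all $j$. By (H₂), they all satisfy $p(x)>0$ when $R$ is large. By Lemma 2, for large $R$ such a point belongs to $\mathcal B$ if and only if all its components are negative. The quotient thus lies between $2^{-m}(1-\varepsilon)^m$ and $2^{-m}+m\varepsilon$. It remains to let $\varepsilon\to0$. □

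## 4. Boundary of the domain of starting points

In this section we suppose (H₁)–(H₃) and

- **(H₄)** $h_j(t)=\delta t^2+q_j(t)$, where $\delta>0$ and each $q_j$ is Lipschitz on $\mathbb R$.

This includes the nonlinearity $\delta t^2+\mu|t|$ of [9] when $\delta>0$ and $\mu\ge0$. The substitution $x\mapsto\delta x$ commutes with (1) and preserves $A$ and our hypotheses. We therefore take $\delta=1$ in the lemmas and in all the proofs of this section.

The letters $c,C$ denote positive constants that depend only on the system and on $\gamma$, and may change from line to line. We write $r=\|x\|$, $r_n=\|x^{(n)}\|$ and $P_n=P(x^{(n)})$. The notation $u\asymp v$ means that $u/v$ lies between two positive constants.

Far from the origin, the entries $-D_j$ are very large. The equation $(M-D)s=p(x)$ then resembles a short implicit time step for $\dot x=p(x)$, as in pseudo-transient continuation [12]. The next lemma gives the estimates we need.

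**Lemma 4.** *There are constants $\kappa\ge1$ and $r_*\ge4\kappa^2$ such that, for $r\ge r_*$, the step is well defined and*
$$s_j=\tau_j\Big(x_j^2+\sum_{k\ne j}c_{jk}x_k+O(1+|x_j|)\Big),\qquad \tau_j=\frac{1+O(1/r)}{\gamma(Ax^2)_j}\asymp r^{-2}.\tag{4}$$
*Moreover:*

*(a) $\|s\|\le C$, and $s_j\ge-C/r$ for all $j$.*

*(b) If $|x_j|\ge\kappa\sqrt r$, then $p_j(x)>0$ and $cx_j^2/r^2\le s_j\le Cx_j^2/r^2$.*

*(c) If $x_j\le-\kappa\sqrt r$, or if $x\le-\mathbf 1$, then $x_j^+<0$ and $1/|x_j^+|\le1/|x_j|+C/r^2$.*

*(d) $x^+\ge-(r-c)\mathbf 1$. If $P(x)\le r/2$, then $\|x^+\|\le r-c$.*

**Proof.** All the entries of $A$ are positive, so $(Ax^2)_j\asymp r^2$ for every $j$. Moreover,
$$D_j=x_j+y_j+O(1)=-\gamma(Ax^2)_j+O(r).$$
For large $r$, this gives $\|(M-D)^{-1}\|=O(r^{-2})$. Since
$$p_j(x)=x_j^2+\sum_{k\ne j}c_{jk}x_k+O(1+|x_j|),$$
we obtain $\|s\|\le C$. The $j$th row of $(M-D)s=p(x)$ now reads $-D_js_j=p_j(x)+O(1)$. This is (4), with $\tau_j=-1/D_j$.

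Both $p_j(x)$ and the bracket in (4) equal $x_j^2+O(r)$. This proves (a) and, for $\kappa$ large, (b).

In both cases of (c), we have $s_j\le Cx_j^2/r^2$; in the second case, the sum in (4) is nonpositive. Hence $x_j^+\le-|x_j|(1-C|x_j|/r^2)$. As $C|x_j|/r^2\le1/2$ for large $r$, (c) follows.

Finally, by (b), each component with $x_j\le-r/2$ increases by at least a fixed positive amount. The other components stay above $-r/2-C$, and $P(x^+)\le P(x)+C$. This proves (d). □

If $r_i\ge r_*$ and $P_i\le r_i/2$ for $0\le i\le n$, then $r_{i+1}\le r_i-c$ for these $i$. Comparison with integrals gives
$$\sum_{i=0}^nr_i^{-1}\le C\log r_0,\qquad\sum_{i=0}^nr_i^{-3/2}\le C,\qquad\sum_{i=0}^nr_i^{-2}\le\frac C{r_n}.\tag{5}$$

Next, we place $\mathcal B$ between an orthant and a logarithmic enlargement of it. Let
$$\mathcal T=\big\{x:\ P(x)\ge r_*,\ P(x)\ge\kappa\sqrt{\|x\|}\big\}.$$

**Lemma 5.** *There is $C_1$ such that, if $x^{(0)}\in\mathcal T$ or $P_0\ge C_1\log(2+r_0)$, then (1) is well defined and $r_n\asymp n$ as $n\to\infty$.*

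**Proof.** Let $x\in\mathcal T$. By (b) and (d),
$$P(x^+)\ge P(x)+cP(x)^2/r^2,\qquad\|x^+\|\le\max\{r,P(x^+)\}.$$
Since $r_*\ge\kappa^2$, it follows that $x^+\in\mathcal T$. If $x^{(0)}\in\mathcal T$, we then have $r_n\le\max\{r_0,P_n\}$ and
$$cP_0^2/r_0^2\le P_{n+1}-P_n\le C.$$
This proves the first case.

Suppose now that $P_0\ge C_1\log(2+r_0)$ and that the iterates never enter $\mathcal T$. If $P_i\ge r_*$ for $i\le n$, then $P_i<\kappa\sqrt{r_i}\le r_i/2$ for these $i$. By (a) and (5),
$$P_{n+1}\ge P_0-C\log r_0\ge r_*,$$
provided that $C_1$ is large. By induction, (d) gives $r_{n+1}\le r_n-c$ for every $n$, which is impossible. □

**Lemma 6.** *There is $C_2$ such that every $x^{(0)}\le-C_2\mathbf 1$ belongs to $\mathcal B$.*

**Proof.** Let $\nu=\min_j|x_j^{(0)}|\ge C_2$, with $C_2$ large. Suppose that $x^{(i)}\le-\frac\nu2\mathbf 1$ and $r_i>\nu^{3/2}$ for $i\le n$. By (c) and (5), we have $x^{(n+1)}<0$ and
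$$\frac1{|x_j^{(n+1)}|}\le\frac1\nu+\frac C{\nu^{3/2}}\le\frac2\nu\qquad\text{for all }j.$$
By induction and (d), there is a first $N\ge0$ with $r_N\le\nu^{3/2}$, and $x^{(N)}\le-\frac\nu2\mathbf 1$.

Since $\nu/2\ge\kappa\nu^{3/4}$, (b) gives $p(x^{(N)})>0$. Also $x^{(N)}\le x^*$ for a fixed solution $x^*$. Lemma 2(i) completes the proof. □

We can now locate the boundary of $\mathcal B$ above each face of the negative orthant. The main point is that the negative components shrink, on average, at the same relative rate. We prove this with an almost monotone quotient of Rayleigh type, a device familiar from nonlinear diffusion [5].

**Theorem 7.** *Suppose* (H₁)–(H₄) *and $m\ge2$. Fix an index $j$, $\varepsilon\in(0,1)$ and $K>0$. There is $C_3$ such that the following holds for all large $R$. Let*
$$-R\le x_k^{(0)}\le-\varepsilon R\quad(k\ne j),\qquad|x_j^{(0)}|\le K\log R.$$

*(i) If $x_j^{(0)}\le\delta^{-1}M_{jj}\log R-C_3(\log R)^{2/3}$, then $x^{(0)}\in\mathcal B$.*

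*(ii) If $x_j^{(0)}\ge\delta^{-1}M_{jj}\log R+C_3(\log R)^{2/3}$, then $\|x^{(n)}\|\to\infty$.*

**Proof.** Put $\Lambda=\log R$, $J=\{k:k\ne j\}$ and $z_k=-x_k$ for $k\in J$. Let $N$ be the first index with $r_N\le\Lambda^{4/3}$. Constants implied by $O$ and $\asymp$ may now depend on $\varepsilon$ and $K$.

*Step 1.* We show that $N$ is finite and that, for suitable constants $K'$ and $\theta>0$,
$$|x_j^{(n)}|\le K'\Lambda,\qquad z_k^{(n)}\ge\theta r_n\quad(k\in J),\qquad 0\le n\le N.\tag{6}$$

These bounds hold for $n=0$ if $K'\ge K$ and $\theta\le\varepsilon$. Suppose that they hold up to some $n<N$. For large $R$, we then have $P_i\le r_i/2$ and $z_k^{(i)}\ge\kappa\sqrt{r_i}$ for $i\le n$. By (4), $|s_j|\le C(r^{-1}+x_j^2r^{-2})$. Hence (c) and (5) give $z_k^{(n+1)}>0$ and
$$|x_j^{(n+1)}|\le(K+C)\Lambda+CK'^2\Lambda^{2/3},\qquad\frac1{z_k^{(n+1)}}\le\frac1{\varepsilon R}+\frac C{r_n}\le\frac{\varepsilon^{-1}+C}{r_{n+1}}.$$
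Here $C$ does not depend on $K'$ or $\theta$. The choices $K'=K+C+1$ and $\theta=(\varepsilon^{-1}+C)^{-1}$ close the induction for large $R$.

By (d), $N$ is finite, and (a) gives $r_N\ge\Lambda^{4/3}-C$.

*Step 2.* Consider a step with $n<N$, and define
$$b_i=\sum_{k\in J}a_{ik}z_k^2\quad(1\le i\le m),\qquad\lambda_k=\frac{z_k}{\gamma b_k}\quad(k\in J).$$
By (6), $b_i\asymp r^2$ and $\lambda_k\asymp1/r$. As $\Lambda^2<r^{3/2}$, we also have $(Ax^2)_i=b_i(1+O(r^{-1/2}))$. Thus (4) becomes
$$z_k^+=z_k\big(1-\lambda_k+O(r^{-3/2})\big),\qquad k\in J,\tag{7}$$
$$s_j=-\sum_{k\in J}\frac{c_{jk}b_k}{b_j}\,\lambda_k+O\big(r^{-3/2}+\Lambda^2r^{-2}\big).\tag{8}$$
The vector $b$ is the image under $A$ of a vector whose $j$th component is zero. So $(Mb)_j=0$, that is,
$$\sum_{k\in J}\frac{c_{jk}b_k}{b_j}=M_{jj}.\tag{9}$$

*Step 3.* With all sums taken over $k\in J$, put
$$\Phi=\sum w_kz_k^2b_k,\qquad\Psi=\sum w_kz_k^3,\qquad\pi_k=\frac{w_kz_k^2b_k}{\Phi},$$
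$$\bar\lambda=\sum\pi_k\lambda_k,\qquad V=\sum\pi_k(\lambda_k-\bar\lambda)^2.$$
Then $\sum\pi_k=1$, $\pi_k\asymp1$ and $\Phi^{1/4}\asymp\Psi^{1/3}\asymp r$.

By (7) and the symmetry in (H₁),
$$\frac{\Phi^+}{\Phi}=1-4\bar\lambda+O(r^{-3/2}).$$
Since $w_kz_k^3=\gamma\Phi\pi_k\lambda_k$, (7) also gives
$$\frac{\Psi^+}{\Psi}=1-3\,\frac{\sum\pi_k\lambda_k^2}{\bar\lambda}+O(r^{-3/2})=1-3\bar\lambda-\frac{3V}{\bar\lambda}+O(r^{-3/2}).$$
We take logarithms, add over $n<N$ and use (5). This yields
$$\sum_{n<N}\bar\lambda_n=\log\frac{r_0}{r_N}+O(1),\qquad\sum_{n<N}\Big(\bar\lambda_n+\frac{V_n}{\bar\lambda_n}\Big)=\log\frac{r_0}{r_N}+O(1).$$
Therefore $\sum\bar\lambda_n=\Lambda+O(\log\Lambda)$ and $\sum V_n/\bar\lambda_n=O(1)$. By the Cauchy–Schwarz inequality,
$$\sum_{n<N}\sqrt{V_n}=O(\Lambda^{1/2}).$$

*Step 4.* Since $\lambda_k=\bar\lambda+O(\sqrt V)$, we obtain from (8) and (9) that
$$s_j=-M_{jj}\bar\lambda+O\big(\sqrt V+r^{-3/2}+\Lambda^2r^{-2}\big).$$
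Adding these equalities, and using (5) and Step 3, we find
$$x_j^{(N)}=x_j^{(0)}-M_{jj}\Lambda+O(\Lambda^{2/3}).$$

Take $C_3$ large. In case (i), $x_j^{(N)}\le-\Lambda^{2/3}$. Together with (6), this gives $x^{(N)}\le-C_2\mathbf 1$, and Lemma 6 applies. In case (ii), $x_j^{(N)}\ge\kappa\Lambda^{2/3}\ge\kappa\sqrt{r_N}$. Thus $x^{(N)}\in\mathcal T$ for large $R$, and Lemma 5 applies. □

**Theorem 8.** *Suppose* (H₁)–(H₄) *and $m\ge2$. Then, for every $\gamma>0$,*
$$\operatorname{vol}(\mathcal B\cap Q_R)=R^m+\left(\frac{\operatorname{tr}A^{-1}}{\delta}+o(1)\right)R^{m-1}\log R,\qquad R\to\infty.$$

**Proof.** Fix $K>\max\{2C_1,M_{11},\dots,M_{mm}\}$. By Lemma 5, $\mathcal B\cap Q_R\subset[-R,K\log R]^m$ for large $R$. We classify the points of $\mathcal B\cap Q_R$ by their positive components.

By Lemma 6, the points with no positive component contribute $R^m+O(R^{m-1})$. Those with at least two positive components contribute $O(R^{m-2}\log^2R)$.

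Now consider the points whose only positive component is $x_j$, and fix $\varepsilon\in(0,1)$. Those for which $x_k>-\varepsilon R$ for some $k\ne j$ contribute at most $m\varepsilon KR^{m-1}\log R$. By Theorem 7, the others contribute
$$(1-\varepsilon)^{m-1}R^{m-1}\big(M_{jj}\log R+O((\log R)^{2/3})\big).$$
We add over $j$, let $R\to\infty$ and then let $\varepsilon\to0$. □

Two further consequences follow from these estimates. First, by Lemma 4(a), a starting point of large norm $R$ needs at least $cR$ iterations to approach a solution.

Second, a negative $\gamma$ cannot raise the density under (H₁) and (H₄). In that case (4) holds with $-\tau_j\asymp r^{-2}$. The iterates $-x^{(n)}$ then satisfy (a), (d) and the bounds on $s_j$ in (b), which are all that Lemma 5 uses. So the method diverges whenever $P(-x^{(0)})\ge C_1\log(2+r_0)$, and the upper density of $\mathcal B$ is at most $2^{-m}$.

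## 5. An explicit orthant of starting points

The constants in Section 4 depend on the discretisation. The next result gives an orthant contained in $\mathcal B$ under conditions that can be checked directly.

**Theorem 9.** *Suppose* (H₁), *$\gamma=1$, $g\ge0$ and $h_j(t)=\delta t^2+\mu|t|$, with $\delta>0$ and $\mu\ge0$. Suppose that a vector $u\ge g$ satisfies*
$$M(u-g)\ge h(u)+\frac\delta8(u-g)^2,\qquad\omega\|A\|<1,\tag{10}$$
*where $\omega=\mu+\delta\max_j(5u_j-3g_j)$. Then (2) has exactly one solution $x^*\le u$, and Steffensen's method converges to $x^*$ from every $x^{(0)}\le u$. If $g\neq0$, the convergence is Q-quadratic.*

**Proof.** The continuous map $x\mapsto g+Ah(x)$ sends the box $[g,u]$ into itself. It therefore has a fixed point $x^*$ there.

Let $x\le u$. Since $h\ge0$, we have $y\le2x-g$. Hence
$$D_j\le h_j[u_j,2u_j-g_j]=\delta(3u_j-g_j)+\mu\le\omega.$$
With $v=A\mathbf 1$ and $\sigma=1-\omega\|A\|>0$, we get $(M-D)v=\mathbf 1-Dv\ge\sigma\mathbf 1$. So $M-D$ is a nonsingular M-matrix.

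We next prove that $x^+\le u$. If $y_j\le u_j$, convexity gives $\ell_j(u)\le h_j(u_j)$. If $y_j>u_j$, then $x_j\ge(y_j+g_j)/2>0$. In this case $h_j$ is a quadratic polynomial on $[x_j,y_j]$, and
$$\ell_j(u)-h_j(u_j)=\delta(u_j-x_j)(y_j-u_j)\le\delta(u_j-x_j)(2x_j-g_j-u_j)\le\frac\delta8(u_j-g_j)^2.$$
By Lemma 1 and (10),
$$(M-D)(u-x^+)=M(u-g)-\ell(u)\ge0,$$
so that $x^+\le u$.

Now let $e=x-x^*$ and $D^*=\operatorname{diag}(h_j[x_j,x_j^*])$. By Lemma 1,
$$(M-D)e^+=(D^*-D)e.\tag{11}$$
We claim that $D_j+|D_j^*-D_j|\le\omega$. If $D_j\le D_j^*$, the left-hand side is $D_j^*\le2\delta u_j+\mu\le\omega$. If $D_j>D_j^*$, then $y_j>x_j^*\ge g_j$, and so $x_j>0$. The left-hand side is then
$$2D_j-D_j^*=\delta(x_j+2y_j-x_j^*)+\mu\le\omega.$$

The claim gives $|D^*-D|v\le(M-D)v-\sigma\mathbf 1$. If $|e|\le Ev$ for a number $E$, it follows from (11) that
$$|e^+|\le E\big(v-\sigma(M-D)^{-1}\mathbf 1\big)\le Ev.$$
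The iterates are therefore bounded. Thus there is $\Gamma$ such that $(M-D)v\le\Gamma\mathbf 1$ at every step. Then $(M-D)^{-1}\mathbf 1\ge v/\Gamma$, and $|e^+|\le(1-\sigma/\Gamma)Ev$. This proves convergence. It also proves uniqueness, because any solution in $\{x\le u\}$ can be taken as $x^{(0)}$.

Finally, if $g\ne0$, then $x^*=g+Ah(x^*)>0$. Near $x^*$ we have $D_j^*-D_j=\delta(x_j^*-y_j)=O(\|e\|)$. Since $\|(M-D)^{-1}\|\le\|A\|/\sigma$, (11) gives $\|e^+\|=O(\|e\|^2)$. □

## 6. A differentiable case and a nondifferentiable case

We take $\gamma=1$ and the Gauss–Legendre formula with $m$ nodes, and consider
$$x-2\cdot\mathbf 1-\tfrac34Ax^2=0,\tag{12}$$
$$x-2\cdot\mathbf 1-\tfrac12A\big(x^2+|x|\big)=0.\tag{13}$$
For $m=8$, these are systems (17) and (20) of [9], and $\|A\|=0.1235\ldots$. By convergence of the quadrature, $\limsup_{m\to\infty}\|A\|\le1/8$. The next corollary thus applies to $m=8$ and to all large $m$.

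**Corollary 10.** *If $\|A\|\le0.126$, Steffensen's method converges Q-quadratically from every $x^{(0)}\le2.25\cdot\mathbf 1$ for (12), and from every $x^{(0)}\le2.7\cdot\mathbf 1$ for (13).*

**Proof.** Take $u=\alpha\mathbf 1+\psi A\mathbf 1$, with $\alpha\ge2$ and $\psi>0$. Since $M\mathbf 1\ge0$, we have $M(u-g)\ge\psi\mathbf 1$.

For (12), let $\alpha=2.25$ and $\psi=8.33$. Then $u\le3.3\cdot\mathbf 1$, the components of $h(u)+\frac\delta8(u-g)^2$ are less than $8.33$, and $\omega\le7.875$.

For (13), let $\alpha=2.7$ and $\psi=10.25$. Then $u\le4\cdot\mathbf 1$, those components are at most $10.25$, and $\omega\le7.5$.

In both cases (10) holds. □

These orthants contain the starting points $\frac75\mathbf 1$ and $\frac{12}5\mathbf 1$ used in [9]. By contrast, Theorem 2 of [9] covers only a bounded set. Indeed, its hypotheses imply
$$2K\,\|(I-AD)^{-1}\|\,\|F(x^{(0)})\|<1,\qquad K=\delta\|A\|.$$
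This fails for large $r_0$, because $\|I-AD\|\le K\|F(x^{(0)})\|+O(r_0)$ and $\|F(x^{(0)})\|\asymp r_0^2$.

For $m=8$, formula (3) gives $\operatorname{tr}A^{-1}\approx3119$. By Theorem 8, the fraction of $Q_R$ from which the method converges is
$$\frac1{256}\left(1+(k+o(1))\frac{\log R}R\right),$$
with $k\approx4.16\times10^3$ for (12) and $k\approx6.24\times10^3$ for (13). The size of $k$ shows that this expansion describes very large cubes. If we fix the cube and refine the mesh, the outcome is the opposite.

**Theorem 11.** *For each of the systems (12) and (13), and for every fixed $R>0$,*
$$\lim_{m\to\infty}\frac{\operatorname{vol}(\mathcal B\cap Q_R)}{\operatorname{vol}(Q_R)}=1.$$

**Proof.** Let $\xi,\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $[-R,R]$, and take $x^{(0)}=(\xi_1,\dots,\xi_m)^T$. By Corollary 10, it is enough to prove that, with probability tending to one, $x^{(1)}$ exists and $x^{(1)}\le2.25\cdot\mathbf 1$.

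We also write $h$ for the scalar function $\delta t^2+\mu|t|$. For $|\xi|\le R$ and $b\ge0$, put
$$d(\xi,b)=h[\xi,\,2\xi-2-b],\qquad f(\xi,b)=h(\xi)+d(\xi,b)(2-\xi).$$
Both functions are continuous, since $\xi$ and $2\xi-2-b$ cannot vanish together. Let $b_j=(Ah(x^{(0)}))_j$ and $f_j=f(\xi_j,b_j)$. Then $D_j=d(\xi_j,b_j)$. By Lemma 1, the equation for $v=x^{(1)}-g$ is
$$v=A(f+Dv).$$

Define
$$\bar b(t)=\tfrac12t(1-t)\,\mathbb E\,h(\xi),\qquad\bar d(t)=\mathbb E\,d(\xi,\bar b(t)),\qquad\bar f(t)=\mathbb E\,f(\xi,\bar b(t)).$$
The divided differences of $|t|$ lie in $[-1,1]$. Also $\mathbb E\,\xi=0$, $\mathbb E|\xi|=R/2$, $\mathbb E\,\xi^2=R^2/3$ and $\mu\le\delta$. Therefore
$$\bar d\le-2\delta+\mu<0,\qquad\bar f\le-\delta\Big(4+\frac{2R^2}3\Big)+\mu(R+2)<0.$$
By the maximum principle, the problem
$$-\bar v''-\bar d\,\bar v=\bar f,\qquad\bar v(0)=\bar v(1)=0,$$
has a unique solution, and $\bar v\le0$.

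For every continuous $\chi$, the sum $\sum_jw_j\chi(\xi_j,t_j)$ has variance $O(\max_jw_j)=o(1)$, and its mean tends to $\int_0^1\mathbb E\chi(\xi,t)\,dt$. Hence every subsequence of values of $m$ has a further subsequence along which, almost surely, these sums converge for a countable dense set of $\chi$. They then converge for all continuous $\chi$, since the weights are positive and add up to one.

Fix such a subsequence and such an outcome. The family $\{G(t,\cdot)\}$ is compact in $C[0,1]$, so $\max_j|b_j-\bar b(t_j)|\to0$. By uniform continuity of $d$ and $f$, the measures with masses $w_jD_j$ and $w_jf_j$ at $t_j$ converge weakly to $\bar d\,dt$ and $\bar f\,dt$.

We finish with the usual compactness argument for quadrature methods [2]. Consider solutions of $v=A(\sigma f+Dv)$ with $\sigma\ge0$ and $\max\{\|v\|,\sigma\}=1$. Their piecewise linear interpolants are uniformly Lipschitz. Every limit point $(v,\sigma)$ satisfies
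$$-v''-\bar dv=\sigma\bar f,\qquad v(0)=v(1)=0,\qquad\max\{\|v\|,\sigma\}=1.$$
Thus $v=\sigma\bar v$ and $\sigma>0$.

It follows that $I-AD$ is invertible for large $m$, and that the interpolants of $x^{(1)}-g$ converge uniformly to $\bar v\le0$. So $x^{(1)}\le2.25\cdot\mathbf 1$ for large $m$, almost surely along the chosen subsequence. As the initial subsequence was arbitrary, the probability of this event tends to one. □

For these two systems, the fraction of successful starting points therefore tends to $0$ if we let $R\to\infty$ and then $m\to\infty$. It tends to $1$ if the limits are taken in the other order.
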